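# Optimal Memory–Sample Tradeoffs for Regularized Wasserstein Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballu, Berthet and Bach compute their regularized Wasserstein estimator with a stochastic method that reads one random entry of an $I\times J$ cost matrix per step and stores $O(I+J)$ numbers. We determine how far any algorithm fed with these entries can improve on it. Fix the regularization and the range $R$ of the cost, and let $\log I\lesssim J\le I$. With $M\gtrsim J\log I$ bits of memory and $T\lesssim IJ$ steps, the optimal Kullback–Leibler error is
$$\min\Big\{1,\ \frac JT+\frac{IJ}{MT}+\frac{I^2}{T^2}\Big\}$$
up to a factor $I^{o(1)}$. For a uniform source measure, the last term disappears after an initial phase. The bounds then match up to logarithms, including a factor $e^{R/\varepsilon}$ in the entropic regularization $\varepsilon$. In particular, the rate $J/T$ requires nearly one bit per source point, although the output has only $J$ coordinates. The main tool is a bound on the Fisher information that a small memory can extract from noiseless, possibly repeated, entries of a matrix.

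## 1 Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other. Minimizing this cost over one of the distributions gives minimum Kantorovich estimators (Bassetti et al., 2006). Entropic regularization makes the cost smooth and easier to compute (Cuturi, 2013). It also turns the dual objective into an expectation, so that stochastic methods apply (Genevay et al., 2016; Seguy et al., 2018).

Ballu et al. (2020) add a second entropic penalty, on the estimated measure, and obtain an algorithm with constant time per step. Each step draws one of $I$ source points and, independently, one of $J$ target points. It reads their cost and updates their two dual variables. For uniform marginals and $I\ge J$, the stated bound on the Kullback–Leibler error after $T$ steps scales as $I^2e^{4R/\varepsilon}(\log T)/T$, with further factors that depend on the regularization and on the solution.

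Later work has developed other aspects of this problem. Chizat (2023) proves an $n^{-1/2}$ estimation rate from $n$ samples for doubly regularized barycenters, and Chizat and Vaškevičius (2023) analyze damped Sinkhorn iterations for them. For a $\chi^2$ penalty, Genans (2026) obtains an objective gap $O(J/(\varepsilon n))$ after $n$ semi-dual steps, storing $O(J)$ numbers. For balanced transport, Lee et al. (2026) reduce the cost of a Sinkhorn step to $O(\min\{I,J\})$. These algorithms do not work from isolated random entries. They leave open whether the dependence on $I$, in the error and in the storage, is the price of doing so.

In this work we show that it is, and we compute the price. The error of every algorithm with $M$ bits contains a term $IJ/(MT)$, up to logarithms. Thus an algorithm that stores only $O(J)$ numbers has rate $I/T$, even for a uniform source measure, whereas $O(I+J)$ numbers allow the rate $J/T$. For general source measures, a further term of about $I^2/T^2$ is present whatever the memory. We match these lower bounds with an algorithm that has constant amortized time per step. At the storage used by Ballu et al., the coefficient $I^2e^{4R/\varepsilon}$ of $1/T$ can therefore be lowered to $Je^{R/\varepsilon}$, and no further.

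The closest earlier lower bounds concern the random-query model of Raz and Zhan (2020). Time–space tradeoffs are known there for Boolean functions (Dinur, 2024) and for correlation clustering (Garg et al., 2026). Diakonikolas et al. (2019) prove memory–sample tradeoffs for uniformity testing, using the fact that $M$ bits can be informative about only $O(M)$ hidden signs. We know of no earlier memory lower bound for regularized Wasserstein estimators. Our proof measures Fisher information, as Barnes et al. (2020) do under communication constraints. It borrows a shift of correlations from Hadar et al. (2019) and a dyadic division of time from Pătraşcu and Demaine (2006). The new difficulties are that the stream reveals the hidden signs directly, and that its entries carry no fresh noise. The term $I^2/T^2$ comes from moment matching, in the manner of Raskhodnikova et al. (2009).

## 2 Problem Description

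**Definitions.** Let $\mu$ be a probability measure on the rows $[I]$, let $\beta$ be uniform on the columns $[J]$, and let $C\in[0,R]^{I\times J}$. For $\eta\ge\varepsilon>0$, the regularized Wasserstein estimator is
$$\nu^*=\arg\min_{\nu}\ \mathrm{OT}_\varepsilon(\mu,\nu)+\eta\,\mathrm{KL}(\nu,\beta),\qquad \mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\langle C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi,\mu\otimes\nu).$$
Here $\nu$ ranges over all probability measures on $[J]$, and $\Pi(\mu,\nu)$ is the set of couplings. We write
$$\rho=\varepsilon/\eta,\qquad L=e^{R/\varepsilon},\qquad K_{ij}=e^{-C_{ij}/\varepsilon}\in[1/L,1].$$
We assume $L\ge2$. To avoid rounding, $I$ and $J$ are powers of two. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\rho$. The letter $P$ stands for such a constant times a fixed power of $L$, and may change from line to line.

**Learning problem.** An algorithm knows $I,J,R,\varepsilon,\eta$ and $T$. At step $t\le T$ it receives $(i_t,j_t,C_{i_tj_t})$, where the pairs $(i_t,j_t)$ are independent with law $\mu\otimes\beta$. It uses $M$ bits if its state $S_t\in\{0,1\}^M$ is a function of $t$, $S_{t-1}$, the current observation and a random seed. Its output $\hat\nu$ is a function of $S_T$ and the seed. Neither computation nor the seed is charged. The minimax risk is
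$$\mathcal R(T,M)=\inf_{\text{algorithms}}\ \sup_{\mu,\,C}\ \mathbb E\,\mathrm{KL}(\nu^*,\hat\nu).$$
We write $\mathcal R_u(T,M)\le\mathcal R(T,M)$ for the same quantity when $\mu$ is known to be uniform.

*Remark 1.* Algorithm 1 of Ballu et al. (2020), run with words of $O(\log I)$ bits, has this form with $M=O((I+J)\log I)$. Algorithms that choose their entries, or that use coordinates of the points, do not.

## 3 Dual formulation

We use the optimality conditions in scaling form. For $g\in(0,\infty)^J$, define
$$Z_i(g)=\frac1J\sum_jK_{ij}g_j^{\rho-1},\qquad G_j(g)=\sum_i\mu_i\frac{K_{ij}}{Z_i(g)},\qquad V_j(g)=\sum_i\mu_i\Big(\frac{K_{ij}}{Z_i(g)G_j(g)}\Big)^2 .$$
The coupling $\pi_{ij}(g)=\mu_iK_{ij}g_j^{\rho-1}/(JZ_i(g))$ has marginals $\mu$ and $\nu_j(g)=g_j^{\rho-1}G_j(g)/J$. Let $d(s,t)=\max\{s/t,t/s\}-1$, applied coordinatewise to vectors.

**Proposition 3.1.** *The map $G$ has the following properties.*

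1. *It has a unique fixed point $g^*$. This point lies in $[1/L,L]^J$ and satisfies $\nu^*_j=(g_j^*)^\rho/J$ and*
$$\tfrac12\|\log G(\mathbf 1)\|_\infty\le\|\log g^*\|_\infty\le\rho^{-1}\|\log G(\mathbf 1)\|_\infty .$$
2. *There is a stochastic matrix $Q$ preserving $\nu^*$ such that $d(G(g),g^*)\le(1-\rho)\,Q\,d(g,g^*)$ for all $g$.*
3. *For all $g$, $\sum_j\nu_j(g)V_j(g)\le L$.*

The first item is the contraction property of unbalanced scaling (Chizat et al., 2018). All three are proved in the appendix. Multiplying $K$ by a constant does not change $G$. Hence any positive matrix whose entries have ratios at most $L$ defines an admissible instance.

## 4 Stochastic Optimization Methods

The algorithm iterates $G$, estimating each value while tracking only $m$ rows. These are drawn from $\lambda_i=(\mu_i+1/I)/2$, so that both heavy and light rows are represented. A sample from $\lambda$ costs at most one step.

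> **Algorithm 1: an estimate $\tilde G$ of $G(g)$, with parameters $m,\tau$.**
>
> 1. Draw $m$ independent rows from $\lambda$, and let $\hat\lambda$ be their empirical measure. Track only these rows.
> 2. Read a Poisson$(\tau)$ number of steps. Let $N_i$ be the number of visits to row $i$, and let $\tilde\lambda_i=(N_i/\tau+1/I)/2$. Let $\hat Z_i$ be the mean of $K_{ij}g_j^{\rho-1}$ over these visits, or $1$ if $N_i=0$. Set $w_i=1/(\tilde\lambda_i\hat Z_i)$.
> 3. Read another Poisson$(\tau)$ number of steps. Return $\tilde G_j=\frac J\tau\sum_{t:\,j_t=j}\hat\lambda_{i_t}w_{i_t}K_{i_tj}$.

**Uniform case.** If $\mu$ is known to be uniform, step 2 is replaced by a recursion with smaller bias. Start from $y_i=0$. At each visit $(i,j)$, update
$$y_i\leftarrow y_i+\frac1L\big(1-K_{ij}g_j^{\rho-1}y_i\big).$$
At the end, set $w_i=Iy_i$.

**Lemma 4.1.** *Let $J,m\le I\le\tau\le IJ$ and $x=IJ/(m\tau)$. Put $z=x+I/\tau$ in the general case and $z=x+e^{-\tau/(IL^3)}$ in the uniform case. For $g\in[1/L,L]^J$,*
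$$\mathbb E\big(\tilde G_j/G_j(g)-1\big)^2\le12\,x\,V_j(g)+Pz^2 .$$

> **Algorithm 2: the estimator.**
>
> 1. Set $N=\lceil8\rho^{-1}\log I\rceil$, $\tau=T/(18N)$ and $g=\mathbf 1$.
> 2. Repeat $N$ times: run Algorithm 1 three times, and replace $g$ by the coordinatewise median, clipped to $[1/L,L]$.
> 3. Return $\hat\nu\propto g^\rho$. If the $T$ steps run out earlier, return $\beta$.

**Complexity.** The algorithm stores $O(m+J)$ numbers. With a hash table for the tracked rows, it makes $O(1)$ expected amortized operations per step when $\tau\ge I$. Within an iteration, each stored number results from $O(T)$ sums, products and quotients of nonnegative numbers. For $L\le I$ and $T\le I^2$, words of $O(\log I)$ bits therefore give relative errors below $I^{-10}$. These are absorbed by the term $Pz^2$, because $z\ge1/I$.

## 5 Results

### 5.1 Convergence bounds

Let $A$ be a sufficiently large constant depending only on $\rho$. Throughout this section we assume
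$$AL\log I\le J\le I,\qquad 1\le T\le IJ/A. \tag{1}$$
The second condition says that the running time is sublinear in the size of the matrix. We write
$$\psi=\frac JT+\frac{IJ}{MT}.$$

**Theorem 5.1.** *For every $M\ge1$,*
$$\mathcal R_u(T,M)\gtrsim\min\Big\{1,\ \frac{LJ}{T}+\frac{L\,IJ}{M\,(T+LI)\log^2I}\Big\}.$$

**Theorem 5.2.** *For every $M\ge1$,*
$$\mathcal R(T,M)\ge e^{-A\sqrt{\log I}}\,\min\{1,\ I^2/T^2\}.$$

**Theorem 5.3.** *If $M\ge AJ\log I$, then*
$$\mathcal R(T,M)\lesssim L\psi\log^2I+P\,(\psi+I/T)^2\log^4I .$$
*If also $T\ge AL^3I\log^2I$, then $\mathcal R_u(T,M)$ satisfies this bound without the term $I/T$.*

Returning $\beta$ always gives an error of at most $\log L$. Together with this fact, the three theorems give the following rates.

**Corollary 5.4.** *Let $M\ge AJ\log I$.*

1. *If $T\ge AL^3I\log^2I$ and $\psi\le L^{-A}$, then*
$$\frac{L\psi}{\log^{2}I}\lesssim\mathcal R_u(T,M)\lesssim L\psi\log^4I .$$
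2. *For fixed $\varepsilon,\eta,R$, uniformly in $J,T,M$ as $I\to\infty$,*
$$\mathcal R(T,M)=I^{o(1)}\min\{1,\ \psi+I^2/T^2\}.$$

### 5.2 The memory lower bound

**Construction.** Each row will carry a hidden sign that affects its normalization $Z_i$. The estimator then depends on the correlation of each column with these signs.

Let $\mu$ be uniform. Let $b$ be the power of two in $(L/4,L/2]$, and let $h=J/(2b)$. Divide the rows and the columns into $b$ equal blocks. Group the columns of each block into $h$ pairs $(k+,k-)$. Half of these are *signal* pairs and half are *anchor* pairs. There are $J/4$ signal pairs in all.

A signal pair has a parameter $\theta_k\in[-\frac12,\frac12]$, and an anchor pair has $\theta_k=1$. Draw independent uniform signs $\sigma_i$. Call $(i,k)$ a *cell* if row $i$ and pair $k$ are in the same block. Given $\sigma$, draw for each cell an independent sign $\xi_{ik}$ with mean $\theta_k\sigma_i$. In particular $\xi_{ik}=\sigma_i$ for anchor pairs. For a constant $\kappa\le1/10$, set
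$$K_{i,k\pm}=\begin{cases}1\pm\kappa\,\xi_{ik}&\text{on signal cells},\\ 1+\kappa\,\sigma_i&\text{on anchor cells},\\ 1/b&\text{if $i$ and $k$ are in different blocks.}\end{cases}$$
The ratios of these entries are at most $L$.

Theorem 5.1 rests on two lemmas, proved in the appendix. The first limits what an algorithm can learn about $\theta$. The second shows that $\nu^*$ reveals the signs of $\theta$.

**Lemma 5.5.** *Consider a deterministic $M$-bit algorithm that receives $(i_t,k_t,\xi_{i_tk_t})$ for $n$ independent uniform cells $(i_t,k_t)$. Let $F_k(\theta)$ be the Fisher information of its final state about $\theta_k$. For every $\theta$, the sum over signal pairs satisfies $\sum_kF_k(\theta)\le4n$. If $n\le Ih$, it also satisfies*
$$\sum_kF_k(\theta)\lesssim M\Big(1+\frac nI\Big)\log^2I .$$

**Lemma 5.6.** *One can choose $\kappa$, depending only on $\rho$, so that the following holds. Suppose that $|\theta_k|\le\delta\le\frac12$ for all signal pairs and that $\delta^2\ge b/(\kappa^6I)$. For each signal pair with $|\theta_k|\ge\delta/2$, with probability at least $15/16$,*
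$$\mathrm{sign}(\theta_k)\Big(\sqrt{\nu^*_{k-}}-\sqrt{\nu^*_{k+}}\Big)\gtrsim\delta/\sqrt J .$$

*Proof of Theorem 5.1.* Add to the seed the times and indices of the observations that fall outside the diagonal blocks. For every other step, add to it which column of the pair was drawn. Given this enlarged seed, the algorithm is as in Lemma 5.5, with $n\sim\mathrm{Bin}(T,1/b)$. By (1), $\mathbb En\le Ih/2$, so Chernoff's bound gives $\mathbb E[n\mathbf 1_{n>Ih}]\lesssim1$. Hence, for every $\theta$, the mean of $\sum_kF_k(\theta)$ over the seed is at most a number
$$F\asymp\min\Big\{\frac Tb,\ M\Big(1+\frac T{bI}\Big)\log^2I\Big\}.$$

Let $\delta^2=\min\{1/4,\ J/(16F)\}$. Since $F\lesssim T/b$, condition (1) ensures $\delta^2\ge b/(\kappa^6I)$. Draw the signal parameters independently and uniformly in $[-\delta,\delta]$. Guess the sign of $\theta_k$ by that of $\hat\nu_{k-}-\hat\nu_{k+}$, breaking ties arbitrarily.

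Fix the seed and the other coordinates of $\theta$. By Cauchy–Schwarz, the laws of the final state at $\theta_k$ and at $-\theta_k$ are within $\frac12\int_{-\delta}^\delta\sqrt{F_k}$ in total variation. Therefore
$$\mathbb P\big(|\theta_k|\ge\delta/2\text{ and the guess is wrong}\big)\ge\tfrac14\big(1-\delta\,\mathbb E\sqrt{F_k}\big).$$
The average of the right side over the signal pairs is at least $\frac14(1-\delta\sqrt{4F/J})\ge\frac18$.

In expectation, at least a fraction $1/16$ of the signal pairs thus have a wrong guess and satisfy the conclusion of Lemma 5.6. Each of them contributes $\gtrsim\delta^2/J$ to the squared Hellinger distance
$$H^2(\nu^*,\hat\nu)=\sum_j\Big(\sqrt{\nu^*_j}-\sqrt{\hat\nu_j}\Big)^2\le\mathrm{KL}(\nu^*,\hat\nu).$$
The risk is therefore $\gtrsim\delta^2$. Since $b\asymp L$, this is the claim. ∎

### 5.3 The lower bound for unlimited memory

*Proof of Theorem 5.2.* By (1), $I$ is as large as we wish. Let $q\ge4$ be the power of two in $[\sqrt{\log I},2\sqrt{\log I})$, and divide the columns into $q$ equal groups. Put
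$$I'=I/2,\qquad\alpha=\min\{1,\ (I')^{1-1/(q-1)}/T\}.$$
One row has mass $1-\alpha$ and $K\equiv1$. Each of $I'$ *light* rows has mass $\alpha/I'$ and an independent sign vector $s\in\{\pm1\}^q$. Its entries in group $a$ equal $1+s_a/3$. Under prior 0, $s$ is uniform. Under prior 1, it is uniform conditionally on $s_2\cdots s_q=1$.

Any $q-2$ coordinates of $s$ are uniform under both priors. The probability that some light row is visited $q-1$ times or more is at most
$$I'\,\frac{(T\alpha/I')^{q-1}}{(q-1)!}\le\frac16 .$$
So the two laws of the stream are within $1/6$ in total variation.

For $j$ in group $a$, the number $G_j(\mathbf 1)-1$ is $\alpha$ times the average over light rows of $(1+s_a/3)/Z-1$, where $Z=1+\sum_{a'}s_{a'}/(3q)$. Under prior 0 these terms have mean zero, by symmetry. Prior 1 has density $1+s_2\cdots s_q$ with respect to prior 0. Writing $1/Z=\int_0^\infty e^{-tZ}dt$, we find that its means for groups 2 and 1 differ by
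$$\frac13\,\mathbb E_0\frac{s_3\cdots s_q-s_1\cdots s_q}{Z}=\frac13\int_0^\infty e^{-t}\sinh^{q-2}\Big(\frac t{3q}\Big)dt\ \ge\ \frac{(q-2)!}{3\,(3q)^{q-2}}\ \ge\ 9^{-q}.$$
By Chebyshev's inequality, with probability at least $0.9$ all $q$ averages are within $O(\sqrt{q/I})$ of their means.

The vector $g^*$ is constant on groups and lies in $[1/2,2]^J$. Proposition 3.1 then gives
$$q^{-1/2}\|G(\mathbf 1)-\mathbf 1\|_\infty\lesssim H(\nu^*,\beta)\lesssim\|G(\mathbf 1)-\mathbf 1\|_\infty .$$
Consequently there is $r\asymp\alpha9^{-q}/\sqrt q$ such that $H(\nu^*,\beta)\le r/3$ under prior 0 and $H(\nu^*,\beta)\ge r$ under prior 1, each with probability at least $0.9$.

The two error probabilities of the test $H(\hat\nu,\beta)\ge2r/3$ sum to at least $5/6$. Under one of the priors, therefore, $H(\nu^*,\hat\nu)\ge r/3$ with probability at least $0.3$. The risk is $\gtrsim r^2\ge e^{-O(\sqrt{\log I})}\min\{1,I^2/T^2\}$. ∎

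### 5.4 The upper bound

*Proof of Theorem 5.3.* Take $m=\min\{I,\lfloor M/(A\log I)\rfloor\}$, so that Algorithm 2 fits in $M$ bits. With the notation of Lemma 4.1, $x\lesssim\psi\log^2I$ and $I/\tau\lesssim(I/T)\log I$. In the uniform case, the assumption on $T$ gives $z\le2x$. It thus suffices to achieve risk $O(Lx)+Pz^2$.

If $z\ge1/P$, returning $\beta$ achieves this. We may therefore assume that $z\le1/P$ for any required $P$. In particular $\tau\ge I$.

Consider one iteration from $g$ to $g'$. Let $\hat G$ be the median clipped to $[L^{-2},L^2]$, an interval that contains every $G_j(g)$. Put $e=d(\hat G,G(g))$. If the median is at least $G_j(g)/2$, then $e_j$ is at most twice its relative error. Otherwise $e_j\le L^4$, and two of the three runs have relative error above $1/2$. Writing $v_j\le Pz$ for the bound of Lemma 4.1, we get
$$\mathbb E[e_j^2\mid g]\le12v_j+3L^8(4v_j)^2\lesssim xV_j(g)+Pz^2\le Pz. \tag{2}$$

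Let $y=d(g,g^*)$ and $y'=d(g',g^*)$, and use the norm $\|y\|^2=\mathbb E\sum_j\nu_j^*y_j^2$. Clipping to $[1/L,L]$ moves each coordinate towards $g^*_j$. By Proposition 3.1, coordinatewise,
$$y'\le(1-\rho)(1+e)\,Qy+e .$$
Since $Q$ contracts $L^2(\nu^*)$ and $z$ is small, (2) gives $\|y'\|\le(1-\rho/2)\|y\|+\|e\|$.

Moreover $V_j\le P$ and $|\nu_j(g)/\nu_j^*-1|\le P(y_j+(Qy)_j)$. So (2) and the third item of Proposition 3.1 give $\|e\|^2\lesssim Lx+Px\|y\|+Pz^2$. Young's inequality yields
$$\|y'\|\le(1-\rho/4)\|y\|+O(\sqrt{Lx})+Pz .$$
Initially $\|y\|\le L\le I$, and $(1-\rho/4)^NI\le1/I\le z$. After $N$ iterations, $\|y\|^2\lesssim Lx+Pz^2$.

Finally, with $u_j=\rho\log(g_j/g^*_j)$,
$$\mathrm{KL}(\nu^*,\hat\nu)=\log\sum_j\nu_j^*e^{u_j}-\sum_j\nu^*_ju_j\le\sum_j\nu_j^*(e^{u_j}-1-u_j)\le\sum_j\nu^*_jy_j^2 .$$
The number of steps used is at most $T/6$ plus a Poisson variable of mean $T/3$. It exceeds $T$ with probability $e^{-\Omega(T)}$, which adds at most $Pz^2$ to the risk. ∎

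*Remark 2.* Suppose that whole rows may be read. Averaging $K_{ij}/Z_i(g)$ over $n$ sampled rows has relative variance at most $V_j(g)/n$ and needs only $O(J)$ numbers. The terms in $I$ are therefore caused by the independent sampling of entries.

## 6 Conclusion

We have determined the optimal error for computing the regularized Wasserstein estimator from independent cost entries, as a function of time and memory, in the regime (1). Storing a variable for each source point is essentially necessary for the rate $J/T$. For a uniform source, any saving in this storage multiplies the error by the same factor, up to logarithms. The exponential dependence on $R/\varepsilon$ is also necessary, with exponent one. It remains open to close the factor $e^{O(\sqrt{\log I})}$ in Theorem 5.2, and to find the tradeoff when a step may read a few chosen entries of its row.

## A Proofs of technical results

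### Proof of Proposition 3.1

**1.** The map $G$ is monotone and homogeneous of degree $1-\rho$. It is thus a $(1-\rho)$-contraction for the distance $\|\log g-\log g'\|_\infty$. This gives the unique fixed point and, by the triangle inequality, the two bounds on $\|\log g^*\|_\infty$.

In terms of a coupling $\pi$ with first marginal $\mu$ and second marginal $\nu$, the objective is
$$\langle C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi,\mu\otimes\beta)+(\eta-\varepsilon)\,\mathrm{KL}(\nu,\beta).$$
This is strictly convex in $\pi$. Its optimality condition is that row $i$ of $\pi$ be proportional to $K_{ij}(J\nu_j)^{1-1/\rho}$. The coupling $\pi^*=\pi(g^*)$ satisfies it, since $J\nu_j(g^*)=(g_j^*)^\rho$. The numbers $(g_j^*)^\rho$ average to one and $G_j\le LG_{j'}$ for all $j,j'$, so $g^*\in[1/L,L]^J$.

**2.** Let $Q_1(i,j)=\pi^*(j\mid i)$, $Q_2(j,i)=\pi^*(i\mid j)$ and $Q=Q_2Q_1$. Put $y=d(g,g^*)$. We have
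$$Z(g)/Z(g^*)=Q_1\big[(g/g^*)^{\rho-1}\big],\qquad G(g)/g^*=Q_2\big[Z(g^*)/Z(g)\big].$$
Apply Jensen's inequality to the concave function $t^{1-\rho}$ and the convex function $t^{\rho-1}$. The first ratio lies between $(1+Q_1y)^{\rho-1}$ and $(1+Q_1y)^{1-\rho}$. The second then lies between $(1+Qy)^{\rho-1}$ and $(1+Qy)^{1-\rho}$. We conclude with $(1+t)^{1-\rho}\le1+(1-\rho)t$.

**3.** Since $K_{ij}\le1$ and $G_j\ge L^{-1}\sum_i\mu_i/Z_i$,
$$\sum_j\nu_j(g)V_j(g)=\sum_{i,j}\pi_{ij}(g)\frac{K_{ij}}{Z_iG_j}\le\frac{\sum_i\mu_i/Z_i}{\min_jG_j}\le L.\qquad∎$$

### Proof of Lemma 4.1

Define $w_i$ for all rows, tracked or not. The variables $r_i=\lambda_iZ_iw_i$ are independent of each other, by Poisson splitting, and of $\hat\lambda$. Fix $j$ and let $k_i=K_{ij}/(Z_iG_j)\le P$. Then $\sum_i\mu_ik_i=1$, $\sum_i\mu_ik_i^2=V_j$, and
$$\frac{\tilde G_j}{G_j}=\frac J\tau\sum_iN'_i\,\frac{\hat\lambda_i}{\lambda_i}\,r_ik_i,$$
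where the $N_i'$ are independent Poisson variables with means $\tau\mu_i/J$.

Condition on $r$. As $\mathbb E(\hat\lambda_i/\lambda_i)^2\le3I/m$, the variance due to $N'$ is at most $3x\sum_i\mu_ir_i^2k_i^2$. As $\mu_i\le2\lambda_i$ and $1/m\le x$, the variance due to $\hat\lambda$ is at most $2x\sum_i\mu_ir_i^2k_i^2$. Hence
$$\mathbb E\Big(\frac{\tilde G_j}{G_j}-1\Big)^2\le5x\sum_i\mu_ik_i^2\,\mathbb Er_i^2+\sum_i\mu_i^2k_i^2\,\mathrm{Var}\,r_i+\Big(\sum_i\mu_ik_i\,|\mathbb Er_i-1|\Big)^2. \tag{3}$$

*General case.* With $n=\tau\mu_i$, we claim that
$$|\mathbb Er_i-1|+\mathbb E(r_i-1)^2\le P/n. \tag{4}$$
Write $r_i=XY$, where $X=(n+\tau/I)/(N_i+\tau/I)$ and $Y=Z_i/\hat Z_i$. Both $Z_i$ and $\hat Z_i$ lie in $[L^{-2},L]$. If $n<1$, then $r_i\le P$ and (4) holds.

Let $n\ge1$. We use the identity
$$\frac st-1=\frac{s-t}s+\frac{(s-t)^2}{st}.$$
For $Y$ it gives $|\mathbb E[Y-1\mid N_i]|+\mathbb E[(Y-1)^2\mid N_i]\le P/(N_i+1)$. For $X$, combine it with Cauchy–Schwarz, $\tau/I\ge1$, and the Poisson bounds $\mathbb E(N_i-n)^4\le4n^2$ and $\mathbb E(N_i+1)^{-p}\le p!/n^p$. This gives $|\mathbb EX-1|+\mathbb E(X-1)^2\lesssim1/n$. Now (4) follows from $r_i-1=(X-1)+X(Y-1)$ and $X\le1+n/(N_i+1)$.

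By (4), the right side of (3) is at most $10xV_j+P(xI/\tau+1/\tau+I^2/\tau^2)$. Since $\tau\le I^2$, the bound follows.

*Uniform case.* The update is $y\leftarrow(1-X/L)y+1/L$, where $X\in[0,L]$ has mean $Z=Z_i$. After $s$ updates, $Z\,\mathbb Ey=1-(1-Z/L)^s$. One update takes $\mathbb Ey^2$ to at most $(1-Z/L)\mathbb Ey^2+2/(LZ)$, so $\mathbb Ey^2\le2/Z^2$ by induction. Thus $\mathbb Er_i^2\le2$ and $|\mathbb Er_i-1|\le e^{-\tau/(IL^3)}$. We conclude from (3) and $1/I\le x$. ∎

### Proof of Lemma 5.5

By (1), $100\log I\le h\le I$. We write $|\cdot|$ for the Euclidean norm, $e_k$ for the basis vectors and $\mathbb I$ for mutual information.

**Step 1: reduction to independent signs.** Fix $\theta$. Independently, declare each cell $(i,k)$ *locked* with probability $|\theta_k|$ and *free* otherwise. Anchor cells are always locked. Let $\vartheta$ be a small perturbation of the signal parameters. Set $\xi_{ik}=\mathrm{sign}(\theta_k)\sigma_i$ on locked cells, and give $\xi_{ik}$ the mean $\sigma_i\vartheta_k/(1-|\theta_k|)$ on free cells. This generates the model with parameter $\theta+\vartheta$.

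From now on $\vartheta=0$. The free cells then take their values from an array $\zeta$ of uniform signs, independent of $\sigma$ and of the locks. The score for $\vartheta_k$ is $W_k/(1-|\theta_k|)$, where
$$W=\sum_{(i,k)\text{ free}}\sigma_i\zeta_{ik}e_k .$$
The score of the final state $S_n$ is the conditional expectation of this score. Hence
$$\sum_kF_k(\theta)\le4\,\mathbb E\big|\mathbb E[W\mid S_n]\big|^2. \tag{5}$$
Conditioning instead on $\sigma$, the locks and the whole stream leaves at most $n$ orthonormal terms of $W$. This proves the bound $4n$.

For the second bound, append ignored steps so that $n\le Ih$ is a multiple of $I$.

**Step 2: from cells to steps.** Call a step free if its cell is free. Let $\Gamma$ consist of the locks, all the rows $i_t$ and the set of free steps. Let $\omega=(\sigma,\zeta)$. Given $(\Gamma,\omega)$, the $k_t$ are independent. At a free step, $k_t$ is uniform on the set $\Phi_{i_t}$ of free pairs of row $i_t$. These indices will play the role of fresh noise.

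Let $\mathcal E$ be the $\Gamma$-measurable event that every row has $|\Phi_i|\ge h/8$ and is visited at most $2h$ times. Since $\mathbb E|\Phi_i|\ge h/4$, Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2Ie^{-h/32}\le2I^{-2}$. Also $\mathbb E[|W|^2\mid\Gamma]\le I^2$.

Work on $\mathcal E$. Let $n_i(t)$ count the free visits to row $i$ up to time $t$. Let $\Phi_i(t)\subset\Phi_i$ be the free pairs of that row not yet visited at time $t$. Define
$$a_i(t)=(1-1/|\Phi_i|)^{-n_i(t)},\qquad Y(t)=\sum_i\sigma_i\,a_i(t)\sum_{k\in\Phi_i(t)}\zeta_{ik}e_k .$$
Then $Y(0)=W$ and $a_i(t)\le a:=e^{32}$. The process $Y$ changes only at free steps. At such a step, with $i=i_t$, direct subtraction gives $Y(t-1)-Y(t)=\sigma_{i}\Delta_t$, where
$$\Delta_t=\varphi_t(k_t)-\frac1{|\Phi_i|}\sum_{k\in\Phi_i}\varphi_t(k),\qquad\varphi_t(k)=a_i(t)\,\mathbf 1_{k\in\Phi_i(t-1)}\,\zeta_{ik}e_k .$$
The signs of unvisited free cells remain uniform given $\sigma$, the locks and the stream. So $\mathbb E[Y(n)\mid\Gamma,S_n]=0$. With $X=\sum_{t\text{ free}}\sigma_{i_t}\Delta_t$, two applications of Jensen's inequality give
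$$\mathbb E\big|\mathbb E[W\mid S_n]\big|^2\le2+\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big|\mathbb E[X\mid\Gamma,\omega,S_n]\big|^2\Big]. \tag{6}$$

**Step 3: dyadic decomposition.** For each $\ell\in\{1,2,4,\dots,I\}$, divide time into consecutive intervals of length $\ell$. The *level* of step $t$ is the largest $\ell$ such that row $i_t$ is visited only once in the interval of length $\ell$ containing $t$.

Fix an interval $B$ of length $\ell$. Let $B^\circ$ be the set of its free steps whose row is visited only once in $B$. Let $B^*\subset B^\circ$ consist of those of level $\ell$. Both sets are determined by $\Gamma$. Summing over the intervals of all lengths,
$$X=\sum_BX_B,\qquad X_B=\sum_{t\in B^*}\sigma_{i_t}\Delta_t .$$

Let $S^-$ and $S^+$ be the states before and after $B$. Let $\mathcal F_B$ be generated by $\Gamma$, $\omega$ and the $k_t$ that precede $B$. For $t\in B^\circ$, the function $\varphi_t$ is $\mathcal F_B$-measurable. Given $\mathcal F_B$, these $\Delta_t$ are therefore independent and centered, with second moments at most $a^2$.

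Put $\bar X_B=\mathbb E[X_B\mid\mathcal F_B,S^+]$. Given $(\Gamma,\omega)$, the state $S_n$ is a function of $S^+$ and of later, independent indices. So $X_B$ may be replaced by $\bar X_B$ in (6). For fixed $\ell$, the $\bar X_B$ are martingale differences, and hence orthogonal. Cauchy–Schwarz over the levels gives
$$\mathbb E\big|\mathbb E[W\mid S_n]\big|^2\le2+(1+\log_2I)\sum_B\mathbb E\big[\mathbf 1_{\mathcal E}|\bar X_B|^2\big].$$
There are $n/\ell$ intervals of length $\ell$. In view of (5), it remains to prove
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\bar X_B|^2\big]\lesssim M\ell/I. \tag{7}$$

**Step 4: the memory knows few of the relevant signs.** Let $U$ be the set of rows visited in $B$, and let $U^\circ=\{i_t:t\in B^\circ\}$. Let $\mathcal H_0$ consist of $\Gamma$, $\zeta$, the $k_t$ preceding $B$, and $S^-$. Let $\mathcal H=(\mathcal H_0,\sigma_{U\setminus U^\circ})$.

The observations in $B$ involve $\sigma$ only through $\sigma_{U\setminus U^\circ}$. Hence the law of $((k_t)_{t\in B},S^+)$ given $\mathcal F_B$ depends only on $\mathcal H$. For $t,t'\in B^*$, set
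$$v_t=\mathbb E[\Delta_t\mid\mathcal F_B,S^+],\qquad\Sigma_{tt'}=\mathbb E[\langle v_t,v_{t'}\rangle\mid\mathcal F_B].$$
The matrix $\Sigma$ is a function of $\mathcal H$. Jensen's inequality and the independence of the $\Delta_t$ give $0\preceq\Sigma\preceq a^2\,\mathrm{Id}$. With $s=(\sigma_{i_t})_{t\in B^*}$,
$$\mathbb E[|\bar X_B|^2\mid\mathcal F_B]=s^\top\Sigma s .$$

Let $s'$ be a vector of uniform signs and $\mathsf g$ an independent standard Gaussian vector. For $0\preceq D\preceq\mathrm{Id}/4$,
$$\mathbb Ee^{s'^\top Ds'}=\mathbb Ee^{\sqrt2\,\mathsf g^\top D^{1/2}s'}\le\mathbb Ee^{\mathsf g^\top D\mathsf g}=\det(\mathrm{Id}-2D)^{-1/2}\le e^{2\operatorname{tr}D}.$$
Apply the variational inequality $\mathbb E_pf\le\mathrm{KL}(p,p')+\log\mathbb E_{p'}e^f$ conditionally on $\mathcal H$, with $D=\Sigma/(4a^2)$. On $\mathcal E$, we obtain
$$\mathbb E[s^\top\Sigma s\mid\mathcal H]\le4a^2\,\mathrm{KL}\big(\mathrm{law}(\sigma_{U^\circ}\mid\mathcal H),\mathrm{unif}\big)+2\operatorname{tr}\Sigma. \tag{8}$$

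By the chain rule, the mean of this divergence is at most that of $\mathrm{KL}(\mathrm{law}(\sigma_U\mid\mathcal H_0),\mathrm{unif})$. Let $\mathcal P$ consist of the locks, $\zeta$ and all indices preceding $B$. Given $(\mathcal P,S^-)$, the rest of $\Gamma$ is independent of $\sigma$. Moreover $U$ is then uniform among the sets of its size, which is at most $\ell$.

Han's inequality (Cover and Thomas, 2006, Section 17.6) states that the mean entropy of a uniformly chosen set of $r$ coordinates out of $I$ is at least $r/I$ times the total entropy. Since $\sigma$ is independent of $\mathcal P$, the divergence in (8) therefore has mean at most
$$\frac\ell I\,\mathbb I(\sigma;S^-\mid\mathcal P)\le\frac{M\ell}I. \tag{9}$$

**Step 5: the memory retains few of the relevant steps.** For $t\in B^\circ$, let $\pi_t$ be the law of $k_t$ given $(\mathcal F_B,S^+)$. Define
$$w(i_t)=\mathbb E\big[\mathrm{TV}(\pi_t,\mathrm{unif}(\Phi_{i_t}))^2\mid\mathcal F_B\big],$$
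and set $w=0$ outside $U^\circ$. Then $0\le w\le\mathbf 1_U$. Since $|\varphi_t|\le a$ on $\mathcal E$, we have on this event
$$\operatorname{tr}\Sigma\le4a^2\sum_{t\in B^*}w(i_t).$$
Given $\mathcal F_B$, the $k_t$ are independent, so their mutual informations with $S^+$ sum to at most $M$. Pinsker's inequality gives $\sum_iw(i)\le M$ pointwise. If $\ell=I$, this proves (7).

Let $\ell<I$, and let $B'$ be the other half of the interval of length $2\ell$ containing $B$. By the definition of the level, the row of each step of $B^*$ is visited in $B'$. Thus
$$\sum_{t\in B^*}w(i_t)\le\sum_{t'\in B'}w(i_{t'}).$$

Let $\Theta$ consist of the locks, $\omega$ and $S^-$. For $t'\in B'$, let $p_{t'}$ be the law of $i_{t'}$ given $\Theta$. These rows are independent and uniform given the locks and $\omega$, so
$$\sum_{t'\in B'}\mathbb E\,\mathrm{KL}(p_{t'},\mathrm{unif})\le M .$$
The function $w$ is determined by $\Theta$, the rows visited in $B$ and the set of free steps of $B$. Given $\Theta$, the last two are independent of $i_{t'}$, whether $B'$ precedes or follows $B$. Also $\mathbb P(i\in U\mid\Theta)\le\ell/I$ for every row $i$.

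For any law $p$ on $[I]$, the terms of $\mathrm{KL}(p,\mathrm{unif})=\sum_i[p_i\log(Ip_i)-p_i+1/I]$ are nonnegative. So the indices with $p_i>e^2/I$ have total mass at most $\mathrm{KL}(p,\mathrm{unif})$. Separating these indices from the others,
$$\mathbb E\,w(i_{t'})=\mathbb E\sum_ip_{t'}(i)\,w(i)\le\frac{e^2M}I+\frac\ell I\,\mathbb E\,\mathrm{KL}(p_{t'},\mathrm{unif}).$$
Summing over $t'\in B'$ gives $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}\Sigma]\lesssim M\ell/I$. With (8) and (9), this proves (7). ∎

### Proof of Lemma 5.6

Until $\kappa$ is fixed below, constants do not depend on it. When $\kappa=0$, all rows and columns of $K$ have mean $(2-1/b)/b$, so $G(\mathbf 1)=\mathbf 1$. For $\kappa>0$ the entries change by factors in $[1-\kappa,1+\kappa]$. Proposition 3.1 then shows that $g^*_j$ and $u_j=(g_j^*)^{\rho-1}$ equal $1+O(\kappa)$.

Fix a block. For its signal pairs, let $D_k=g^*_{k+}-g^*_{k-}$. Write $\|\cdot\|$ for the root mean square over these pairs, and $\operatorname{avg}_i$ for the average over the rows of the block. For such a row,
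$$bZ_i(g^*)=a_0+\kappa a_1\sigma_i+\frac\kappa{2h}\sum_{k\text{ signal}}(u_{k+}-u_{k-})\,\xi_{ik}=a_0+\kappa a_1\sigma_i+O(\kappa\|D\|).$$
Here $a_0=2-1/b+O(\kappa)$ and $a_1=\frac12+O(\kappa)$ do not depend on $i$.

Rows outside the block contribute equally to $G_{k+}$ and $G_{k-}$. The fixed-point equation thus gives
$$D_k=2\kappa\operatorname{avg}_i\frac{\xi_{ik}}{bZ_i}=\frac{2\kappa}{a_0^2-\kappa^2a_1^2}\operatorname{avg}_i\big[\xi_{ik}(a_0-\kappa a_1\sigma_i)\big]+O(\kappa^2\|D\|).$$
Let $\gamma=2\kappa^2a_1/(a_0^2-\kappa^2a_1^2)$, which lies in $[\kappa^2/5,\,2\kappa^2]$ for small $\kappa$. Let
$$E_k=|\operatorname{avg}_i\xi_{ik}|+|\operatorname{avg}_i\sigma_i\xi_{ik}-\theta_k| .$$
The block has $I/b$ independent rows, so $\mathbb EE_k^2\le4b/I\le4\kappa^6\delta^2$. We have shown that
$$D_k=-\gamma\theta_k+O(\kappa E_k+\kappa^2\|D\|).$$

For small $\kappa$, this implies $\|D\|\lesssim\kappa^2\delta+\kappa\|E\|$. Substituting back gives $\mathbb E(D_k+\gamma\theta_k)^2\lesssim\kappa^8\delta^2$. By Markov's inequality, $|D_k+\gamma\theta_k|\le\kappa^2\delta/20$ except with probability $O(\kappa^4)$. Fix $\kappa$ so that this probability is at most $1/16$.

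When this bound holds and $|\theta_k|\ge\delta/2$, we get $-\mathrm{sign}(\theta_k)D_k\ge\kappa^2\delta/20$. The claim follows from $\sqrt{\nu_j^*}=(g_j^*)^{\rho/2}/\sqrt J$ and $g_j^*=1+O(\kappa)$. ∎
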